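\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption A}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{ALDER: A Penalty Method for Finite-Sum Problems that Competes with Every Sampling Strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what it costs not to know the best way of subsampling a nonconvex finite sum of $N$ functions, with or without nonlinear equality constraints. Let $s^*$ be the smallest sample size with which some fixed sampling strategy satisfies the usual norm condition. The strategy may be weighted, correlated or biased, and no other structure is assumed. We propose a projection-free penalty method that knows neither the strategy, nor $s^*$, nor the Lipschitz constant $L$. It finds an $\eps$-stationary point with $\Ot(N+\min\{\sqrt N K,\;Ns^*+\sqrt{s^*}K\})$ component evaluations, where $K=L\Delta/\eps^2$ and $\Delta$ is the initial gap. The bound is optimal up to logarithmic factors. No polynomial-time method attains it, unless NP has randomized quasi-polynomial algorithms. Polynomial time does suffice when small samples exist for every reweighting of the data.
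\end{abstract}

\section{Introduction}\label{sec1}

This paper concerns the problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x),\quad\text{subject to}\quad h(x)=0,
\end{equation}
with smooth, possibly nonconvex $f_i$ and $h$. The constraints are cheap to evaluate and $N\ge 2$ is large. We therefore count \emph{queries}, each of which returns $f_i(x)$ and $\nabla f_i(x)$ for one index $i$ and one point $x$. A \emph{pass} consists of all $N$ queries at one point.

Adaptive sample size methods rest on the hope that a small sample can stand in for $f$, and they try to discover how small it may be. The norm test \cite{byrd} enlarges a uniform sample until the gradient error is a fraction of the gradient. Additional sampling \cite{lsos} checks steps on an independent sample. The ASPEN method of Kreji\'c, Krklec Jerinki\'c, Ostoji\'c and Vu\v ci\'cevi\'c \cite{aspen} applies such a check to the quadratic penalty function of \eqref{problem} and enlarges the sample after each rejection. It allows the sample to be chosen in any way, and it is designed to remain a mini-batch method when the problem permits.

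The results of \cite{aspen} are asymptotic and do not relate the cost to the smallest adequate sample. The two can be far apart. Take $N$ even, $f_i(x)=(x_1+(-1)^i)^2$ and $h(x)=x_2$, and start at the origin. Two components reproduce $f$ exactly, and the penalty parameter never changes. If ASPEN, with one additional sample, stayed below the full sample size, the proof of \cite[Lemma 3.2]{aspen} would force every $\nabla f_i$ to tend to zero along the iterates. This is impossible, so it almost surely uses all $N$ components from some iteration on.

The freedom of choice left in \cite{aspen} suggests the following question. \emph{Suppose that some way of sampling $s$ components gives adequate gradients. Can a method that is not told how to sample do as well as one that is?}

Without such a hypothesis the complexity is known. Write $K=L\Delta/\eps^2$. Recursive variance reduction \cite{sarah,spider} uses $O(N+\sqrt NK)$ queries. This is optimal under mean-square smoothness \cite{spider} and, as Peng, Tang and Jia \cite{peng} recently proved, also when each $f_i$ is $L$-smooth.

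Methods that exploit redundancy fix its type in advance. Borsos et al.\ compete with the best importance sampling distribution \cite{borsos1}, or with the best mixture of given distributions \cite{borsos2}. Allen-Zhu, Yuan and Sridharan \cite{cluster} use a given clustering, and Nobile, Raviola and Schaeffer \cite{nobile} use control variates from a given approximation space. Jadbabaie, Makur and Shah \cite{jms} learn weights with which a few gradients approximate the others, for strongly convex losses that are smooth in the data and satisfy a nonsingularity condition. Coreset theorems such as those of \cite{karnin} provide small samples for particular families of losses, sometimes without an efficient construction. We know of no earlier guarantee relative to the best of all sampling strategies.

Let $s^*$ be the least size of an adequate strategy, and let $\bar s\ge s^*$ be the largest value of this size over all reweightings of the data. Precise definitions are in Section \ref{sec2}. Our contributions are the following.
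\begin{itemize}
\item[-] We propose a method, ALDER, that needs $\Ot(N+\min\{\sqrt NK,\ Ns^*+\sqrt{s^*}K\})$ queries without knowing $s^*$, $L$ or $\Delta$ (Theorem \ref{main}).
\item[-] We prove that this is optimal up to logarithms (Theorem \ref{lower}). The term $\sqrt{s^*}K$ is needed even if the best strategy is known. Not knowing it thus costs only an additive $\Ot(s^*)$ passes, and that term is needed too.
\item[-] The method may take exponential time between queries. We prove that no polynomial-time method has the same guarantee, under a standard complexity assumption, even when an ordinary mini-batch reproduces $f$ exactly (Theorem \ref{hard}).
\item[-] With $\bar s$ in place of $s^*$, the bound is attained in polynomial time (Theorem \ref{main}). Hence one algorithm benefits from every gradient coreset theorem that holds for all weightings of the data, constructive or not.
\end{itemize}

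\textbf{Paper organization.} Section \ref{sec2} defines the benchmark and the method. Section \ref{sec3} proves the upper bounds, and Section \ref{sec4} proves the two lower bounds. Section \ref{sec5} discusses limitations and open questions.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order. For $w\in\R^N$ we put $f_w=\sum_iw_if_i$, and $w$ is $s$-sparse if it has at most $s$ nonzero entries. Constants in $O(\cdot)$ are absolute.

\section{The algorithm}\label{sec2}

Fix a starting point $x_0$, a tolerance $\eps>0$ and a penalty parameter $\mu>0$. Define
\[
q=\tfrac12\|h\|^2,\qquad F=f+\mu q,\qquad X=\{x:F(x)\le F(x_0)\},\qquad \Delta=F(x_0)-\inf f.
\]
We call $x$ an \emph{$\eps$-solution} if $x\in X$ and $\|\nabla F(x)\|\le\eps$. At such a point the gradient of the Lagrangian with multiplier $\mu h(x)$ has norm at most $\eps$, and $\|h(x)\|^2\le2\Delta/\mu$. If $x_0$ is feasible, then $\Delta$ does not depend on $\mu$. A large $\mu$ then gives an approximate KKT point with any desired feasibility, without a constraint qualification.

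\paragraph{The benchmark.}
Put $M(x)=\max\{\eps,\|\nabla F(x)\|\}$. A \emph{sampling strategy of size $s$} is a random $s$-sparse vector $w\in[-N,N]^N$, whose law does not depend on $x$. It is \emph{adequate} for a probability vector $u\in\R^N$ if
\begin{equation}\label{norm}
\Prob\big(\|\nabla f_w(x)-\nabla f_u(x)\|\le M(x)/200\big)\ge0.9\quad\text{for each }x\in X.
\end{equation}
Let $s(u)\in\{1,\dots,N\}$ be the least size of such a strategy, and set
\[
s^*=s(1/N,\dots,1/N),\qquad \bar s=\max_u s(u).
\]
For uniform $u$, \eqref{norm} is the norm condition in probability, relaxed near stationary points. The definition covers uniform, importance, stratified and antithetic sampling, as well as fixed weighted coresets. For example, if the variance of the component gradients is at most $cM(x)^2$ on $X$, then $s^*=O(1+c)$. However, a small $s^*$ implies neither small variance nor similarity of the components. If they come in hidden pairs $f\pm e_j$ with arbitrary functions $e_j$, then $s^*\le2$.

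A vector $v$ is \emph{accurate at $x$} if $\|v-\nabla f(x)\|\le M(x)/100$. We combine estimates by the median of \cite{ny}. Among $v^1,\dots,v^R$, let $\med(v^j)$ be the first one that minimizes the radius of a ball, centered at it, containing more than half of them. Two majorities intersect, so
\begin{equation}\label{median}
\|v^j-v\|\le r\ \text{ for more than half of the } j\quad\Longrightarrow\quad\|\med(v^j)-v\|\le3r.
\end{equation}

\paragraph{The samplers.}
Let $\bar N$ be the least power of $4$ with $\bar N\ge N$. The method uses sample sizes $s\in\{1,4,\dots,\bar N\}$. For each $s<\bar N$ it keeps a list $\Y_s$ of points, initially empty, together with all component gradients at those points. A \emph{draw} at $y$ is a random estimate of $\nabla f(y)$. For $s=\bar N$ it is the exact gradient. For $s<\bar N$, and hence $s<N$, it is produced by one of two samplers.

\emph{Sampler A} is a weighted majority rule \cite{lw} over sparse weight vectors. Let
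\[
\mathcal G_P=\{a2^{-P}:a\in\mathbb Z,\ |a|\le4^P\}.
\]
Define a prior $\pi$ as follows. Choose integers $j,P\ge1$ with probability $2^{-j-P}$. Then choose $j$ indices and $j$ coefficients from $\mathcal G_P$, uniformly and independently, and let $w$ be the corresponding combination of coordinate vectors. Let $e(w)$ count the points $y'\in\Y_s$ at which $\nabla f_w(y')$ is inaccurate. A draw selects an $s$-sparse $w$ with probability proportional to $\pi(w)2^{-e(w)}$ and returns $\nabla f_w(y)$. It uses at most $s$ queries. The selection can be done by rejection sampling from stored data, possibly in exponential time.

\emph{Sampler B} uses least-squares control variates, as in \cite{nobile}, but with a learned space. Let $G(y)$ be the $N\times n$ matrix with rows $\nabla f_i(y)^T/(\sqrt N M(y))$, and let
\begin{equation}\label{A}
A=\sum_{y'\in\Y_s}G(y')G(y')^T.
\end{equation}
Let $U\in\R^{N\times s}$ hold orthonormal eigenvectors for the $s$ largest eigenvalues of $A$. Denote its rows by $U_i$ and put $p_i=\|U_i\|^2/s$. A draw takes $b=\lceil8s\ln(12s)\rceil$ independent indices with law $(p_i)$. It finds $C\in\R^{s\times n}$ minimizing the sum of $\|\nabla f_i(y)^T-U_iC\|^2/p_i$ over these indices, and sets $\varphi_i=(U_iC)^T$. It then takes an additional sample $\mathcal D$ of $s$ independent uniform indices and returns
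\[
\frac1N\sum_{i=1}^N\varphi_i+\frac1s\sum_{i\in\mathcal D}\big(\nabla f_i(y)-\varphi_i\big).
\]

\paragraph{Epochs.}
An epoch makes normalized steps along an estimate of $-\nabla F$. It calls the sampler only at a few points, called \emph{anchors}. Between them it tracks the change in $\nabla f$ by the recursion of \cite{sarah,spider}. Since the sampler has only relative accuracy, a new anchor is taken whenever the estimated gradient norm has halved. Put $J=\lceil1+\mu\rceil$.

\begin{algorithm}[ht]
\caption{Epoch from $z$, with parameters $s,\hat L,R$}\label{epoch}
\begin{algorithmic}[1]
\State Set $\rho=\eps/(400\hat L)$, $y=z_0=z$, $\Gamma=\infty$ and $D=D^1=\dots=D^R=0$.
\For{$t=1,\dots,\sqrt s$}
 \For{$J$ repetitions}
  \If{$\Gamma=\infty$ or $\|a+D+\mu\nabla q(y)\|<\Gamma/2$} \Comment{$y$ is an anchor}
   \State Let $v$ be the median of $R$ independent draws at $y$.
   \State Set $a=v-D$ and $\Gamma'=\|v+\mu\nabla q(y)\|$.
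   \State If $\Gamma'\le\eps/2$ or $\Gamma'>2\Gamma/3$, return $y$. Otherwise set $\Gamma=\Gamma'$.
  \EndIf
  \State Set $g=a+D+\mu\nabla q(y)$ and move to $y\gets y-(\rho/J)\,g/\|g\|$.
  \State If $\Gamma\ge\sqrt sJ\eps$, return $y$.
 \EndFor
 \State Set $z_t=y$.
 \State For each $j\le R$, add to $D^j$ the mean of $\nabla f_i(z_t)-\nabla f_i(z_{t-1})$ over its own $5\sqrt s$ fresh independent uniform indices $i$.
 \State Set $D=\med(D^j)$.
\EndFor
\State Return $y$.
\end{algorithmic}
\end{algorithm}

While an epoch continues, the values of $\Gamma$ lie in $(\eps/2,\sqrt sJ\eps)$ and shrink by a factor of at least $3/2$ at each anchor. So there are at most $H=\lceil2+3\ln(4NJ)\rceil$ anchors. An anchor $y$ is \emph{faulty} if its median $v$ satisfies $\|v-\nabla f(y)\|>0.03M(y)$. One pass decides whether this is so.

\paragraph{The outer iteration.}
Each iteration runs as many epochs as $\Ot(N)$ queries pay for, and then checks the true decrease. As in \cite{aspen}, an unsatisfactory candidate is rejected. Here the rejection is also traced, by bisection, to a point where the sampler was wrong, and the sampler learns from that point.

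\begin{algorithm}[ht]
\caption{\textbf{ALDER}: \textbf{A}udited \textbf{L}earning of \textbf{D}ata-\textbf{E}fficient \textbf{R}epresentatives}\label{alder}
\begin{algorithmic}[1]
\State Input: $x_0$, $\mu$, $\eps$, $p\in(0,1)$, $L_0>0$. Set $s_0=\bar N$.
\For{$k=0,1,2,\dots$} \Comment{quantities not updated keep their values}
 \State Set $R_k=\lceil8\ln(16NH(k+1)^2/p)\rceil$, $\nu=\bar N/s_k$, $\delta_k=\sqrt{s_k}\,\eps^2/(3200L_k)$.
 \State From $x^0=x_k$, run $\nu$ consecutive epochs with parameters $s_k,L_k,R_k$. Call their outputs $x^1,\dots,x^\nu$.
 \If{$F(x^\nu)\le F(x_k)-\nu\delta_k$}
  \State Set $x_{k+1}=x^\nu$ and $s_{k+1}=\max\{1,s_k/4\}$. \Comment{success}
 \Else
  \State By bisection, find $j$ with $F(x^{j-1})\le F(x_k)-(j-1)\delta_k$ and $F(x^j)>F(x_k)-j\delta_k$.
  \If{$x^j$ is an $\eps$-solution}
   \State Return $x^j$.
  \ElsIf{epoch $j$ has a faulty anchor in $X$}
   \State Append one to $\Y_{s_k}$ and set $s_{k+1}=4s_k$. \Comment{learning}
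  \Else
   \State Set $L_{k+1}=2L_k$. \Comment{doubling}
  \EndIf
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

No anchor is faulty when $s_k=\bar N$, so $s_k$ never exceeds $\bar N$. With either sampler, iteration $k$ uses
\begin{equation}\label{cost}
O\big(NHR_k\ln(2N)\big)
\end{equation}
queries, including all checks. It also makes at most $\bar NJ$ moves, each of which evaluates $\nabla q$ once. No projection is computed.

\section{Convergence analysis}\label{sec3}

We first bound the cost in terms of the number of times a sampler can be wrong. We then bound that number for each sampler. The assumption is the one used in \cite{aspen}; boundedness of the iterates is not needed.

\begin{assumption}\label{ass}
Each $f_i$ is bounded from below, and $f_1,\dots,f_N$ and $q$ have $L$-Lipschitz gradients.
\end{assumption}

We assume $L_0\le L$, enlarging $L$ if necessary, and put
\[
K=\frac{L\Delta}{\eps^2},\qquad B=1+\frac1\eps\sup_{x\in X}\max_i\|\nabla f_i(x)\|,\qquad\Lambda=\ln(200NB).
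\]
The number $B$ is finite, because $\|\nabla f_i\|^2\le2L(f_i-\inf f_i)$ and each $f_i$ is bounded above on $X$. The symbol $\Ot$ hides a fixed power of $\ln(N+K+B+\mu+1/p+L/L_0)$.

An epoch \emph{tracks} if, after each update of $D$,
\[
\|D-(\nabla f(z_t)-\nabla f(z))\|\le3\eps/400.
\]

\begin{lemma}\label{descent}
Let Assumption A\ref{ass} hold. Suppose that an epoch with $\hat L\ge L$ starts at $z\in X$, tracks, and has no faulty anchor in $X$. Then its output $z^+$ is an $\eps$-solution or satisfies $F(z^+)\le F(z)-\sqrt s\,\eps^2/(3200\hat L)$.
\end{lemma}

\begin{proof}
We show by induction that every move decreases $F$. In particular, every anchor lies in $X$ and is therefore not faulty.

The current point $y$ is within distance $\rho$ of the latest $z_t$, and $L\rho\le\eps/400$. Hence, at all times,
\begin{equation}\label{track}
\|D-(\nabla f(y)-\nabla f(z))\|\le\eps/100.
\end{equation}
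At an anchor $y'$ we have $|\Gamma'-\|\nabla F(y')\||\le0.03M(y')$. If $\Gamma'\le\eps/2$, this gives $\|\nabla F(y')\|\le\eps$, and the epoch returns an $\eps$-solution. Otherwise it gives $M(y')\le2\Gamma'$.

After $\Gamma$ is set to $\Gamma'$, and until $a$ is next changed, we apply \eqref{track} at $y'$ and at $y$ to get
\[
\|a+D+\mu\nabla q(y)-\nabla F(y)\|\le0.06\Gamma+0.02\eps\le0.1\Gamma.
\]
At the next anchor, therefore, $\|\nabla F(y)\|\le0.6\Gamma$ and $M(y)\le2\Gamma$. Thus the new value satisfies $\Gamma'\le0.66\Gamma$, and the exit $\Gamma'>2\Gamma/3$ is never taken.

At each move, $\|g\|\ge\Gamma/2>\eps/4$ and $\|g-\nabla F(y)\|\le0.2\|g\|$. Since $\nabla F$ is $JL$-Lipschitz, the move decreases $F$ by at least
\[
\frac\rho J\Big(0.8\|g\|-\frac{L\rho}2\Big)\ge\frac{\rho\|g\|}{2J}\ge\frac{\rho\Gamma}{4J}.
\]
This closes the induction. Unless an $\eps$-solution is returned, there are either $\sqrt sJ$ moves with $\Gamma>\eps/2$, or one move with $\Gamma\ge\sqrt sJ\eps$. In both cases the total decrease is at least $\sqrt s\rho\eps/8$.
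\end{proof}

With a given list, the sampler is \emph{unreliable at $y$} if a draw at $y$ is inaccurate with probability greater than $1/4$. Iteration $k$ is \emph{unlucky} if it has a faulty anchor at which the sampler is reliable, or if $L_k\ge L$ and one of its epochs does not track.

\begin{lemma}\label{luck}
Under Assumption A\ref{ass}, the probability that iteration $k$ is reached and is unlucky is at most $p/(2(k+1)^2)$.
\end{lemma}

\begin{proof}
Write $R=R_k$ and condition on the history up to an anchor. If the sampler is reliable there, then Hoeffding's inequality and \eqref{median} show that the anchor is faulty with probability at most $e^{-R/8}$.

Now consider an epoch with $L_k\ge L$. Let $e_t^j$ be $400/\eps$ times the error $D^j-(\nabla f(z_t)-\nabla f(z))$ after update $t$. Freeze $e^j_t$ once its norm exceeds $1$ or the epoch ends. The $R$ sequences are dependent, since they share a trajectory. However, given the history up to the computation of $z_t$, their next increments are independent and centered. Their second moments are at most $1/(5\sqrt s)$, since $L\|z_t-z_{t-1}\|\le\eps/400$. Consequently,
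\[
\prod_{j=1}^R\Big(1+\|e_t^j\|^2+\frac{\sqrt s-t}{5\sqrt s}\Big),\qquad t=0,\dots,\sqrt s,
\]
is a supermartingale with initial value $1.2^R$. If the epoch does not track, then by \eqref{median} at least half of the sequences exceed $1$ in norm, and the final value is at least $2^{R/2}$. By Markov's inequality this has probability at most $(1.2/\sqrt2)^R\le e^{-R/8}$.

There are at most $4N$ epochs. The union bound gives $4N(H+1)e^{-R/8}\le p/(2(k+1)^2)$.
\end{proof}

A list $y_1,\dots,y_k$ in $X$ is \emph{informative} for size $s$ if, for each $l$, the sampler with list $y_1,\dots,y_{l-1}$ is unreliable at $y_l$.

\begin{theorem}\label{generic}
Under Assumption A\ref{ass}, ALDER almost surely returns an $\eps$-solution. Let $S\le\bar N$ be a power of $4$, and suppose that informative lists have length at most $\kappa$ for all sizes $S\le s<\bar N$. Then, with probability at least $1-p$, the method uses $\Ot(N+N\kappa+\sqrt SK)$ queries.
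\end{theorem}

\begin{proof}
All $x_k$ lie in $X$. The index found by bisection satisfies $x^{j-1}\in X$ and $F(x^j)>F(x^{j-1})-\delta_k$. By Lemma \ref{descent}, a doubling with $L_k\ge L$ can therefore occur only in an unlucky iteration.

By Lemma \ref{luck} and the Borel--Cantelli lemma, almost surely there are finitely many unlucky iterations, and hence finitely many doublings. Each success then lowers $F\ge\inf f$ by an amount bounded away from zero, so there are finitely many successes. Every remaining nonterminal iteration multiplies $s_k\le\bar N$ by $4$. Thus the method stops, and its output is an $\eps$-solution by construction.

With probability at least $1-p$ no iteration is unlucky. Assume this from now on. Then $L_k\le2L$, there are at most $1+\log_2(L/L_0)$ doublings, and all lists are informative. We count the other iterations by pairing increases with decreases, as is done for step sizes in \cite{cs}.

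Let $n_1$ be the number of successes with $s_k\le S$. Each lowers $F$ by $\nu\delta_k\ge N\eps^2/(6400L\sqrt S)$, so $n_1\le6400\sqrt SK/N$. Let $n_2$ be the number of learning iterations with $s_k\ge S$. By hypothesis, $n_2\le\kappa\log_4\bar N$.

The sequence $s_k$ starts at its largest possible value. For each $s$, the number of transitions $4s\to s$ therefore equals the number of transitions $s\to4s$ or exceeds it by one. It follows that there are at most $n_1$ learning iterations with $s_k<S$, and at most $n_2+\log_4\bar N$ successes with $s_k>S$. The total number of iterations is at most
\[
2n_1+2n_2+\log_4\bar N+\log_2(L/L_0)+2.
\]
Multiplying by \eqref{cost} completes the proof.
\end{proof}

To analyze the samplers, fix $P=\lceil\log_2(200NB)\rceil$. Round the weights of a strategy toward zero to multiples of $2^{-P}$. The rounded weights lie in $\mathcal G_P$, where $|\mathcal G_P|\le3\cdot4^P$. On $X$, the vector $\nabla f_w$ changes by at most $N2^{-P}B\eps\le\eps/200$. So a rounded adequate strategy satisfies
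\begin{equation}\label{rounded}
\Prob\big(\|\nabla f_w(x)-\nabla f_u(x)\|\le M(x)/100\big)\ge0.9\quad\text{for each }x\in X.
\end{equation}

\begin{lemma}\label{samplerA}
For Sampler A and $s\ge s^*$, informative lists have length $O(s^*\Lambda)$.
\end{lemma}

\begin{proof}
Consider an informative list of length $k$. The sum of $\pi(w)2^{-e(w)}$ over $s$-sparse $w$ is initially at most $1$. Each new point halves terms that carry more than a quarter of this sum. The final sum is thus at most $(7/8)^k$.

By \eqref{rounded}, the rounded optimal strategy has $\E\,e(w)\le k/10$. So one of its realizations $w^\circ$ has $e(w^\circ)\le k/10$. Padding with zero coefficients shows that $\pi(w^\circ)\ge2^{-s^*-P}(3N4^P)^{-s^*}$. We now have $\pi(w^\circ)2^{-k/10}\le(7/8)^k$. Since $\ln(8/7)-0.1\ln2>1/16$, it follows that $k\le16\ln(1/\pi(w^\circ))=O(s^*\Lambda)$.
\end{proof}

For Sampler B we first show that small samples for all reweightings constrain the spectrum of \eqref{A}. The volume argument is in the spirit of the determinant bound for hereditary discrepancy \cite{lsv}.

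\begin{lemma}\label{volume}
There is an integer $r=O(\bar s\Lambda^2)$ such that, for every list of $k\le N$ points of $X$, the matrix \eqref{A} satisfies $\sum_{j>r}\lambda_j(A)\le kr$.
\end{lemma}

\begin{proof}
Let $m=\lceil4\ln(2N)\rceil$ and $r=\lceil m\bar s\ln(3N4^P)\rceil$. For a nonempty list $y_1,\dots,y_k$, define
\[
\gamma_i=k^{-1/2}\big(\nabla f_i(y_l)/M(y_l)\big)_{l\le k}\in\R^{nk},\qquad\tau^2=\frac1k\sum_{j>r}\lambda_j(A).
\]
We may assume $\tau>0$. The Gram matrix of the $\gamma_i$ is $NA/k$. By the Eckart--Young theorem, their mean squared distance from any subspace of dimension at most $r$ is at least $\tau^2$. We can therefore choose $r+1$ of them successively, each at distance at least $\tau$ from the span of its predecessors. Their convex hull $\mathcal C$ has $r$-dimensional volume at least $\tau^r/r!$.

Each point of $\mathcal C$ is $\sum_iu_i\gamma_i$ for a probability vector $u$. Take $m$ independent copies of a rounded strategy of size $\bar s$ for this $u$. At a given $y_l$, the probability that at least half of them violate the error bound in \eqref{rounded} is at most $e^{-0.32m}<1/N$. Hence some realization has a good majority at every $y_l$. Taking medians at each $y_l$ and scaling as in $\gamma_i$ gives, by \eqref{median}, a point within $0.03$ of $\sum_iu_i\gamma_i$.

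This point is determined by the $m$ rounded vectors, for which there are at most $(3N4^P)^{m\bar s}\le e^r$ choices. So $\mathcal C$ is covered by at most $e^r$ balls of radius $0.03$. The unit ball of $\R^r$ has volume at most $(2\pi e/r)^{r/2}$, whence
\[
(\tau/r)^r\le\tau^r/r!\le e^r\,0.03^r(2\pi e/r)^{r/2}.
\]
This yields $\tau\le\sqrt r$.
\end{proof}

\begin{lemma}\label{samplerB}
With $r$ as in Lemma \ref{volume}, put $\kappa=6r\ln(1+24\cdot10^4B^2)$. For Sampler B and $s>\max\{48\cdot10^4r,\kappa\}$, informative lists have length at most $\kappa$.
\end{lemma}

\begin{proof}
First fix a list and a point $y$. Write $G=G(y)$ and $E=(I-UU^T)G$, and divide $C$ by $\sqrt NM(y)$, so that $UC$ is the fit of $G$. With sums over the $b$ regression indices, define
\[
W=\frac1b\sum\frac{U_i^TU_i}{p_i},\qquad Z=\frac1b\sum\frac{U_i^TE_i}{p_i}.
\]
The matrix Chernoff bound \cite[Theorem 1.1]{tropp} has the following consequence. If a sum of independent positive semidefinite $s\times s$ matrices of norm at most $\beta$ has mean $I$, then its least eigenvalue is at most $1/2$ with probability at most $se^{-1/(8\beta)}$. Here $\beta=s/b$, so $W\succeq I/2$ except with probability $1/12$.

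On that event $C=U^TG+W^{-1}Z$, and so $\|G-UC\|_F^2\le\|E\|_F^2+4\|Z\|_F^2$. Since $\E Z=U^TE=0$, we have $\E\|Z\|_F^2\le(s/b)\|E\|_F^2\le\|E\|_F^2/4$. Given $C$, the draw is unbiased, with mean squared error at most $M(y)^2\|G-UC\|_F^2/s$. The draw is therefore inaccurate with probability at most $1/12+2\cdot10^4\|E\|_F^2/s$. With $\lambda=s/(24\cdot10^4)$, unreliability at $y$ thus implies
\begin{equation}\label{residual}
\|(I-UU^T)G(y)\|_F^2>2\lambda.
\end{equation}

We finish with the log-determinant argument familiar from linear bandits \cite{aps}. Take an informative list of length $k\le s<N$, and let $A_l$ be the matrix of its first $l$ points. Lemma \ref{volume} gives
\[
\lambda_{s+1}(A_l)\le\frac{lr}{s+1-r}\le2r\le\lambda.
\]
Hence the corresponding $U$ satisfies $I-UU^T\preceq2\lambda(A_l+\lambda I)^{-1}$. For $G=G(y_{l+1})$, \eqref{residual} now shows that
\[
\frac{\det(A_{l+1}+\lambda I)}{\det(A_l+\lambda I)}\ge1+\tr\big(G^T(A_l+\lambda I)^{-1}G\big)>2.
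\]
Using $\tr A_k\le kB^2$ and Lemma \ref{volume} again, we obtain
\[
k\ln2\le\ln\det(I+A_k/\lambda)\le r\ln(1+kB^2/\lambda)+kr/\lambda\le\kappa/6+k/2.
\]
Thus $k\le\kappa<s$. Prefixes of informative lists are informative, so no longer list exists.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let Assumption A\ref{ass} hold. ALDER almost surely returns an $\eps$-solution. With probability at least $1-p$ it uses
\[
\Ot\Big(N+\min\big\{\sqrt N\,K,\ Ns+\sqrt s\,K\big\}\Big)
\]
queries, where $s=s^*$ for Sampler A and $s=\bar s$ for Sampler B. On the same event, the version with Sampler B uses a number of arithmetic operations, symmetric eigendecompositions and evaluations of $q$ and $\nabla q$ that is polynomial in $N,n,K,\mu$ and the logarithm hidden in $\Ot$.
\end{theorem}

\begin{proof}
Theorem \ref{generic} with $S=\bar N$ and $\kappa=0$ gives $\Ot(N+\sqrt NK)$. Next let $S$ be the least power of $4$ allowed by Lemma \ref{samplerA} or Lemma \ref{samplerB}, or $\bar N$ if that is smaller. Then $S$ and $\kappa$ are $\Ot(s)$, which gives the other bound. Both bounds hold on the event that no iteration is unlucky. The last statement follows from the iteration count and the description of Sampler B.
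\end{proof}

\section{Lower bounds}\label{sec4}

Both lower bounds hold already for $h=0$ and $x_0=0$. Given $L,\Delta,\eps$, call such a problem \emph{admissible} if it satisfies Assumption A\ref{ass} and $f(0)-\inf f\le\Delta$. As before, $K=L\Delta/\eps^2$.

We use one construction for both results. It is a chain of hidden directions, as in \cite{carmon}. The idea of spreading a weak signal over all components, so that each is smooth, comes from \cite{peng}. Our version allows an arbitrary noise covariance, and this lets us encode combinatorial problems.

Fix integers $T\ge1$ and $1\le b\le N$. Let $\zeta\in\R^N$ be a centered Gaussian vector with $\sum_i\zeta_i=0$ and $\Var\zeta_i\le4$. Call it \emph{$b$-resistant} if
\begin{equation}\label{resist}
\Var\Big(\sum_iw_i\zeta_i\Big)\ge\frac{(\sum_iw_i)^2}{700\,b}\quad\text{for all $b$-sparse }w.
\end{equation}
Put $d=\lceil128\ln(20NT^2)\rceil$ and $\sigma=256\sqrt b$. Independently for $j=1,\dots,T$, draw $\theta_j$ uniformly from $\{\pm d^{-1/2}\}^d$. Also draw an $N\times d$ matrix with rows $\xi_{ij}$, whose columns are independent copies of $\sigma\zeta/\sqrt d$.

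Fix a piecewise polynomial $C^2$ function $\Psi$ with $\Psi=0$ on $(-\infty,1/4]$, $\Psi=1$ on $[1/2,\infty)$ and $0\le\Psi'\le8$. For $x=(x_1,\dots,x_T)\in(\R^d)^T$, set
\[
y_j=\frac{x_j}{\sqrt{1+\|x_j\|^2}},\qquad z_j=\langle\theta_j,y_j\rangle,\qquad z_0=1,
\]
and define
\begin{equation}\label{chain}
\tilde f_i(x)=\frac{\|x\|^2}{32}-\sum_{j=1}^T\Psi(z_{j-1})\big(1+\langle\theta_j+\xi_{ij},y_j\rangle\big).
\end{equation}
The noise cancels in the average $\tilde f$.

\begin{lemma}\label{chainlemma}
There is an absolute constant $c_1\ge1$ such that, if $T\le K/(c_1\sqrt b)$, a fixed rescaling $f_i$ of \eqref{chain} has the following properties.
\begin{enumerate}
\item[(i)] The problem is admissible with probability at least $0.95$.
\item[(ii)] Every point with $\|\nabla f\|\le\eps$ has $z_T\ge1/2$.
\item[(iii)] If $\zeta$ is $b$-resistant, then the output of any randomized algorithm making fewer than $bT$ queries has $z_T<1/4$ with probability at least $0.95$.
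\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Gaussian concentration, all $\|\xi_{ij}\|\le4\sigma$ except with probability $NTe^{-d/2}\le0.05$. The map $x_j\mapsto y_j$ and its first two derivatives are bounded by absolute constants, and each block occurs in at most two terms of the sum. So on this event each $\nabla\tilde f_i$ is $c_0\sqrt b$-Lipschitz, for an absolute $c_0\ge1$. Each $\tilde f_i$ is bounded below, and $\tilde f(0)-\inf\tilde f\le2T$.

Put $f_i(x)=32\eps\beta\tilde f_i(x/\beta)$ with $\beta=32c_0\eps\sqrt b/L$, and evaluate $y_j,z_j$ at $x/\beta$. The gradients are now $L$-Lipschitz, and the gap is at most $2048c_0\sqrt b\,T\eps^2/L$. Take $c_1=2048c_0$.

(ii) Suppose $z_T<1/2$, and let $j$ be the first index with $z_j<1/2$. Write $\omega=\sqrt{1+\|x_j\|^2}$. Block $j$ of $\nabla\tilde f$ is
\[
g=\frac{\omega y_j}{16}-\frac\alpha\omega(\theta_j-z_jy_j),\qquad\alpha=1+\Psi'(z_j)(1+z_{j+1})\in[1,17],
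\]
with $\alpha=1$ if $j=T$. Therefore
\[
\langle g,y_j\rangle=\frac{\omega-1/\omega}{16}-\frac{\alpha z_j}{\omega^3},\qquad
\langle g,\theta_j\rangle=\frac{\omega z_j}{16}-\frac{\alpha(1-z_j^2)}\omega.
\]
If $\omega>4$, the first expression exceeds $13/128$. If $\omega\le4$ and $|z_j|\le1/2$, the second is at most $-1/16$. If $z_j<-1/2$, the second is below $-1/32$. In every case $\|g\|>1/32$, so $\|\nabla f\|>\eps$.

(iii) Fix the algorithm's randomness and treat its output as a last query. Divide the queries into $T$ consecutive stages of $b$ queries. Consider a modified run in which stage $j$ is answered using only the first $j$ terms of the sum in \eqref{chain}. If every query of every stage $j$ has $z_l<1/4$ for all $l\ge j$, then the omitted terms vanish near each query. In that case the modified run is the true one, and its output has $z_T<1/4$.

Fix a query in stage $j$ of the modified run. For $l>j$ it is independent of $\theta_l$, so Hoeffding's inequality gives $\Prob(z_l\ge1/4)\le e^{-d/32}$.

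For $l=j$, condition on all data with index below $j$. The query is then determined by the rows $\theta_j+\xi_{ij}$, $i\in S$, for an adaptively chosen set $S$ with $|S|<b$. Let $\Prob_\theta$ be the law of the rows when $\theta_j$ is replaced by a given $\theta\in\R^d$.

For a fixed $S$, \eqref{resist} says that the covariance $\Sigma_S$ of $(\zeta_i)_{i\in S}$ dominates $\mathbf1\mathbf1^T/(700b)$. So $\mathbf1$ lies in its range, and $\mathbf1^T\Sigma_S^+\mathbf1\le700b$. The rows in $S$ therefore have a likelihood ratio with respect to $\Prob_0$ of the form
\[
\Phi_S(\theta)=\exp\big(\langle\theta,V_S\rangle-I_S\|\theta\|^2/2\big),\qquad I_S=\frac d{\sigma^2}\mathbf1^T\Sigma_S^+\mathbf1\le\frac d{64},
\]
where $V_S$ depends only on those rows. For unit $\theta$ this gives $\Phi_S(\theta)^2\le e^{d/64}\Phi_S(2\theta)$.

The event that the adaptive set equals a given $S_0$ depends only on the rows in $S_0$. Summing over $S_0$ shows that $\Phi_S$ remains the likelihood ratio of the observations for the adaptive $S$. In particular, $\E_0\Phi_S(2\theta)=1$. By the Cauchy--Schwarz inequality,
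\[
\Prob_\theta\big(\langle\theta,y_j\rangle\ge1/4\big)\le e^{d/128}\,\Prob_0\big(\langle\theta,y_j\rangle\ge1/4\big)^{1/2}.
\]
Under $\Prob_0$ the query does not depend on $\theta$. Averaging over $\theta$ and using the inequalities of Jensen and Hoeffding gives $\Prob(z_j\ge1/4)\le e^{d/128}e^{-d/64}$. A union bound over queries and indices leaves a failure probability of at most $bT^2e^{-d/128}\le0.05$.
\end{proof}

On the event used in (i), $B=O(\sqrt{bT})$, because $\|x/\beta\|^2\le64T$ on $X$. So for these problems the logarithm of $B$ in Theorem \ref{main} is $O(\ln(NK))$.

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ with the following property. Let $K\ge C\sqrt N$ and $C\ln K\le s\le N$. A randomized algorithm that finds an $\eps$-solution with probability at least $2/3$ on every admissible problem with $\bar s\le s$ needs, in the worst case, at least
\[
c\Big(\sqrt s\,K+\min\Big\{\sqrt N\,K,\ \frac{Ns}{\ln K}\Big\}\Big)
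\]
queries. The same then holds for the larger class $s^*\le s$. The term $c\sqrt sK$ is needed even if an exact strategy of size $s$ is given.
\end{theorem}

\begin{proof}
Split the indices into $\ell\ge2$ fixed groups of nearly equal size, with proportions $\varrho_a\ge1/(2\ell)$. Take independent standard normal variables $\eta_a$. For $i$ in group $a$, put $\zeta_i=\eta_a-\sum_{a'}\varrho_{a'}\eta_{a'}$. These entries sum to zero and have variance at most $2$.

Let $b=\lfloor\ell/2\rfloor$. A $b$-sparse $w$ misses at least $\ell/2$ groups, and for each missed group the coefficient of $\eta_a$ is $-\varrho_a\sum_iw_i$. So the variance in \eqref{resist} is at least $(\sum_iw_i)^2/(8\ell)$, and $\zeta$ is $b$-resistant. By Lemma \ref{chainlemma}, an algorithm that solves the resulting admissible problems needs $bT$ queries, since $0.95\cdot2/3>0.05$.

First take $\ell=s$ and $T=\lfloor K/(c_1\sqrt b)\rfloor$. Components within a group coincide. So $\bar s\le s$, and one representative per group is a known exact strategy. Here $bT=\Omega(\sqrt sK)$.

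Next take $\ell=N$ and $d_0=\lceil128\ln(20NK^2)\rceil=O(\ln K)$, and let
\[
T=\min\big\{\lfloor K/(c_1\sqrt b)\rfloor,\ \lfloor(s-1)/d_0\rfloor\big\},
\]
which is positive when $C$ is large. For a probability vector $u$, the function $f_u$ depends on $u$ only through $\sum_iu_i(\xi_{i1},\dots,\xi_{iT})\in\R^{Td}$. By Carath\'eodory's theorem, $\bar s\le Td+1\le s$. Here $bT=\Omega(\min\{\sqrt NK,Ns/\ln K\})$. The larger of the two bounds is at least half their sum.
\end{proof}

We now show that the running time of Sampler A cannot be made polynomial by any other design. In the next theorem, an algorithm is a randomized Turing machine. It submits rational points and receives answers to a requested number of binary places.

We use the following consequence of the PCP theorem and parallel repetition \cite{raz}; see \cite[Section 2]{feige}. For every $k\ge1$, a 3-CNF formula of size $m$ can be converted in time $m^{O(k)}$ into a \emph{label cover} instance. This consists of a regular bipartite graph, a label set $\mathcal A$, and maps $\pi_{e,v}:\mathcal A\to\mathcal A$ for each edge $e$ and endpoint $v$. Labels $a,a'$ satisfy $e=vv'$ if $\pi_{e,v}(a)=\pi_{e,v'}(a')$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $2^{-c_2k}$ of the edges, where $c_2>0$ is absolute.\footnote{The usual construction is biregular and has two label sets. Cloning vertices and repeating labels gives the form stated here without changing the optimal fraction.} The use of label cover for sparse linear problems goes back to \cite{abss}; see also \cite{fkt}.

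\begin{theorem}\label{hard}
Let $0<\delta<1$ and $L=\eps=1$. Consider the admissible problems in which $f$ is exactly the average of some $s$ of the $f_i$. Suppose that an algorithm, given $N,n,s,K$, runs in time polynomial in $N,n,K$. Suppose also that it solves each such problem with probability at least $2/3$ using at most
\[
2^{(\log_2(NK))^{1-\delta}}\big(Ns+\sqrt s\,K\big)
\]
queries. Then 3-SAT has a bounded-error randomized algorithm with running time $\exp((\ln m)^{O(1)})$.
\end{theorem}

\begin{proof}
Take a formula of large size $m$ and its label cover instance with $k=\lceil(\ln m)^{1/\delta}\rceil$. Let the graph have $s$ vertices and degree $D$. Set
\[
\gamma=\lfloor2^{c_2k/2}/32\rfloor,\quad b=\gamma s,\quad N_0=s|\mathcal A|,\quad N=64\gamma N_0^2,\quad K=N^2.
\]

\emph{The noise.} Take independent standard normal variables $\eta_v$ and $\chi_{e,a}$. Let $\bar\eta$ be the mean of the $\eta_v$. Index the first $N_0$ components by pairs $(v,a)$ and put
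\[
\zeta_{v,a}=\eta_v-\bar\eta\pm\frac1{\sqrt D}\sum_{e\ni v}\chi_{e,\pi_{e,v}(a)},
\]
with opposite signs on the two sides of the graph. For $i>N_0$, take further independent standard normals $\psi_i$ and put
\[
\zeta_i=\psi_i-Z,\qquad Z=\frac{\sum_{v,a}\zeta_{v,a}+\sum_i\psi_i}{N-N_0}.
\]
Then $\sum_i\zeta_i=0$ and $\Var Z\le(2N_0^2+N)/(N-N_0)^2\le1/(4b)$. All entries of $\zeta$ have variance at most $4$. Build the problem of Lemma \ref{chainlemma} with $T=\lfloor K/(c_1\sqrt b)\rfloor$.

\emph{Satisfiable formulas.} If the labeling $a(v)$ satisfies every edge, then $\sum_v\zeta_{v,a(v)}=0$. Hence $f=\frac1s\sum_vf_{(v,a(v))}$, and the algorithm's guarantee applies whenever the problem is admissible.

\emph{Unsatisfiable formulas.} We show that $\zeta$ is $b$-resistant. First let $w$ be $b$-sparse, supported on the pairs $(v,a)$, and of sum $1$. Put $W_v=\sum_aw_{v,a}$ and $S_v=\{a:w_{v,a}\ne0\}$. Let $w_{e,v}\in\R^{\mathcal A}$ be obtained by summing the $w_{v,a}$ over each fiber of $\pi_{e,v}$. Then
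\begin{equation}\label{lcvar}
\Var\Big(\sum_{v,a} w_{v,a}\zeta_{v,a}\Big)=\sum_v\Big(W_v-\frac1s\Big)^2+\frac1D\sum_{e=vv'}\|w_{e,v}-w_{e,v'}\|^2.
\end{equation}
We claim that this is at least $1/(160b)$. We may assume that the first sum is below $1/(40s)$. Then at most $s/10$ vertices have $W_v<1/(2s)$. Also, at most $s/10$ vertices have $|S_v|>10\gamma$. Call the remaining vertices good. By regularity, at least $3/5$ of the $sD/2$ edges join two good vertices.

Say that such an edge \emph{collides} if $\pi_{e,v}(S_v)$ meets $\pi_{e,v'}(S_{v'})$. Labeling each good vertex by a uniform element of $S_v$ satisfies a colliding edge with probability at least $1/(100\gamma^2)$. Since $2^{-c_2k}\le1/(1000\gamma^2)$, at most $1/10$ of all edges collide. So at least $sD/4$ edges join good vertices and do not collide. For each of them, $w_{e,v}$ and $w_{e,v'}$ have disjoint supports, and
\[
\|w_{e,v}-w_{e,v'}\|^2\ge\|w_{e,v}\|^2\ge\frac{W_v^2}{|S_v|}\ge\frac1{40\gamma s^2}.
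\]
Substitution in \eqref{lcvar} proves the claim.

Now let $w$ be any $b$-sparse vector. Let $t$ be the sum of its first $N_0$ entries and $t'$ the sum of the others. Write $\sum_iw_i\zeta_i=Y-t'Z$. By independence, the rescaled claim and the Cauchy--Schwarz inequality,
\[
\Var Y\ge\frac{t^2}{160b}+\frac{t'^2}b\ge\frac{(t+t')^2}{161b}.
\]
Moreover, $\Var(t'Z)\le t'^2/(4b)\le\frac14\Var Y$. The triangle inequality for standard deviations gives $\Var(Y-t'Z)\ge\frac14\Var Y$, which proves \eqref{resist}.

\emph{The decision procedure.} We have $\log_2(NK)=O(k\ln m)$, so $(\log_2(NK))^{1-\delta}=o(k)$. Since $Ns\le K$, the assumed query bound is $2^{o(k)}\sqrt sK$. For large $m$ this is less than $bT$, because $bT\ge\sqrt{\gamma s}\,K/(2c_1)$ and $\gamma=2^{\Omega(k)}$.

Run the algorithm on the random problem, cutting it off at its time and query bounds. Compute $z_T$ at its output to within $1/16$, and accept if the result exceeds $3/8$. By Lemma \ref{chainlemma}, a satisfiable formula is accepted with probability at least $0.95\cdot2/3$, and an unsatisfiable one with probability at most $0.05$.

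It remains to simulate the oracle with finite precision. To answer to $j$ binary places, add to each exact number an independent uniform variable from $[0,2^{-j})$, and round down to a multiple of $2^{-j}$. This is a randomized function of the exact answer, so Lemma \ref{chainlemma}(iii) still applies. The random shift keeps all numbers away from rounding boundaries, except with total probability $0.01$. Outside an event of that order, polynomially many bits of the Gaussian variables determine every answer. The acceptance probabilities remain separated by a constant, and the whole procedure takes time $m^{O(k)}$.
\end{proof}

\section{Conclusions}\label{sec5}

A single projection-free method can match the worst-case query complexity of the best fixed sampling strategy, at an additive price of $\Ot(s^*)$ passes. For $K\ge C\sqrt N$ and $s^*\ge C\ln K$, the complexity is $\min\{\sqrt NK,\ Ns^*+\sqrt{s^*}K\}$ up to logarithms. Attaining it is computationally hard in general, and tractable when the redundancy survives reweighting of the data.

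The results are theoretical. The constants are large and we report no experiments. The gain over $\sqrt NK$ appears only when $s^*\ll N$ and $s^*\sqrt N\ll K$, a restriction that Theorem \ref{lower} shows to be unavoidable. It remains open whether the computational gap in Theorem \ref{hard} is a power of $N$, and what the corresponding accelerated bounds are for convex problems.

\end{document}
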